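# Guaranteed Margins for Regularized Model Predictive Control of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a regularizer every stabilizing model predictive controller (MPC) in a standard class tolerates. The class consists of linear plants with positive definite quadratic weights, convex state and input constraints, and a convex control Lyapunov function as terminal cost. The size of a regularizer is the gain $L$ of its gradient in the norm defined by the weights. At horizon $H\ge2$, the closed loop converges to the origin from every feasible state if $L<1/H$ for stagewise regularizers, if $L<\sigma_H\sim\pi/(4H)$ for regularizers that couple stages, and if $L<\sqrt H-\sqrt{H-1}$ when the terminal cost solves the Bellman equation. For unconstrained linear-quadratic problems, the same bounds on the Lipschitz constant of the gradient give contractivity in an explicit quadratic norm. None of the three constants can be increased at any horizon. For unconstrained linear-quadratic problems with $n$ states, the Riccati terminal weight, and stagewise regularizers, a Lipschitz constant below $1/(7n+4)$ gives contractivity at every horizon. The order $1/n$ is optimal.

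## I. Introduction

### A. Context and motivation

The cost of a predictive controller is often changed after its terminal ingredients have been designed. Soft penalties are added, weights are retuned, or a learned term is attached. Any such change can invalidate the stability proof.

Shima, Gokhale, Davydov, and Bullo [1] regard the added term as a perturbation of the optimality conditions. They certify contractivity with linear matrix inequalities (LMIs), which must be solved for each plant, horizon, and choice of weights. For smooth regularizers and a stable nominal loop, they also prove that the LMIs are feasible at *some* positive regularization scale [1, Theorems 1 and 4].

The continuous-time linear-quadratic regulator has gain and phase margins that are the same for every plant [2], [3]. This paper shows that the admissible regularization scale of MPC has a lower bound of the same kind, and computes the best such bound. Its stability version covers unstable plants with hard constraints, a setting that [1] leaves for future work.

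### B. Literature review

The standard stability proof for constrained MPC uses the optimal cost as a Lyapunov function [4]. Related arguments handle model mismatch [5], [6], terminal costs that satisfy the Lyapunov condition approximately [7], and learned cost parameters [8]. Their tolerances depend on the plant, for instance through cost-controllability or sensitivity constants. In discrete time, even the gain margins of the optimal regulator depend on the plant [9].

Inexact solutions are stabilizing if they improve on a warm start [10], or if their optimality gap is a suitable fraction of the *first* stage cost [11]. A regularizer acts on the whole horizon, so its minimizer need not pass either test.

Multiplier methods give numerical certificates for a specified problem [12], [13]. The closest works are [1] and its extension to dynamic multipliers [14]. We know of no earlier regularization margin for MPC that is uniform over plants.

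Our proofs use several older ideas. The shifted plan is the one in [4]. Alamir [15] uses weights that increase along the horizon in the controller; we use such weights only in the Lyapunov function. Our first two constants come from discrete inequalities of Opial and Wirtinger type [16], [17]. The horizon-free result adapts the comparison of peak and energy gains by Boyd and Doyle [18], including their all-pass example, and the norm construction of Rota and Strang [19].

### C. Contributions

First, we prove three stability margins for convex constrained MPC of linear plants, each depending only on the horizon (Theorem 1). They come with a bound on the closed-loop cost.

Second, for unconstrained linear-quadratic problems, we show that they are also contraction margins and give the metric explicitly (Theorem 2).

Third, for such problems with the Riccati terminal weight and stagewise regularizers, we prove a contraction margin that depends only on the state dimension (Theorem 3).

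Fourth, we show that the first three margins are exact and that the last has the correct order (Theorem 4). In particular, multiplying the input weight by a factor just above $1+1/H$ can destabilize a controller with valid terminal ingredients.

These margins are worst-case values. For a particular plant, the LMIs of [1] may certify a much larger regularizer.

### D. Organization

Section II collects preliminaries, and Section III defines the problem. Section IV constructs the Lyapunov functions. Section V states the main results, Section VI examines an extremal example, and Section VII concludes. The theorems are proved in the appendices.

### E. Notation

The Euclidean norm and its induced matrix norm are $|\cdot|$, the Frobenius norm is $|\cdot|_F$, and $\|x\|_P^2=x^\top Px$. The vectors $e_i$ form the standard basis, and $\mathbf 1$ is the all-ones vector. CCP means convex, closed, and proper.

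Given weights $Q,R\succ0$, a state-input pair $z=(x,u)$ has norm $\|z\|^2=\|x\|_Q^2+\|u\|_R^2$. A sequence of pairs has norm $\|p\|^2=\sum_h\|p_h\|^2$. The inner product $\langle\cdot,\cdot\rangle$, gradients of regularizers, and their Lipschitz constants all refer to this norm.

## II. Preliminaries

The plant is
$$x(t+1)=Ax(t)+Bu(t),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m.$$
We do not assume that $A$ is stable.

*Definition 1 (Contractivity):* The system $x(t+1)=f_t(x(t))$ is strongly contracting in a norm $\nu$ if there is $\eta<1$ such that $\nu(f_t(x)-f_t(x'))\le\eta\,\nu(x-x')$ for all $x,x',t$.

We use two elementary facts. For $0<a\le1$,
$$(1-a)\|q\|^2\le\|q-p\|^2+(a^{-1}-1)\|p\|^2,\tag{1}$$
since the difference of the two sides is $\|aq-p\|^2/a$. Also, any unit vector is mapped to any other by a *reflection*, by which we mean a self-adjoint $\Theta$ with $\Theta^2=I$.

## III. Problem Setup: Margins of Regularized MPC

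Fix $H\ge2$. A *plan* from $x$ is a sequence $p=(p_0,\dots,p_{H-1})$ with $p_h=(x_h,u_h)$, $x_0=x$, and $x_{h+1}=Ax_h+Bu_h$. The nominal cost and value function are
$$J(p)=\sum_{h=0}^{H-1}\ell(p_h)+V_{\rm f}(x_H),\qquad V_H(x)=\min_{p\text{ from }x}J(p).$$
A state is *feasible* if $V_H(x)<\infty$.

*Assumption 1 (Convex costs):* The stage cost is $\ell(z)=\frac12\|z\|^2+\ell_0(z)$. The functions $\ell_0$ and $V_{\rm f}$ are CCP, take values in $[0,\infty]$, and vanish at the origin.

*Assumption 2 (Terminal cost):* For every $x$,
$$\min_u\{\ell(x,u)+V_{\rm f}(Ax+Bu)\}\le V_{\rm f}(x).\tag{2}$$

Hard constraints and terminal sets enter through infinite values. An $\ell_1$ penalty of any size may be included in $\ell_0$, provided (2) holds.

The terminal cost is *exact* if (2) is an equality for all $x$. The problem is *LQ* if $\ell_0=0$ and $V_{\rm f}(x)=\frac12\|x\|^2_{Q_{\rm f}}$. An LQ problem has an exact terminal cost when $Q_{\rm f}$ solves the discrete algebraic Riccati equation (DARE).

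At time $t$, the *regularized MPC* selects a local minimizer $p$ of $J+V_{\rm reg}(\cdot,t)$ among plans of finite cost from $x(t)$, and applies $u_0$. The regularizer is differentiable but need not be convex. Since $J$ is convex,
$$p\ \text{ minimizes }\ J+\langle g,\cdot\rangle\ \text{ among plans from }x,\tag{3}$$
where $x=x(t)$ and $g=\nabla V_{\rm reg}(p,t)$.

*Definition 2 (Gain):* A regularizer has *gain* $L$ if $\|\nabla V_{\rm reg}(p,t)\|\le L\|p\|$ for all $p\in\mathbb R^{H(n+m)}$ and all $t$. It is *stagewise* if it has the form $\sum_h\varphi_h(p_h,t)$.

For $L<1$, the regularized cost is coercive, so a minimizer exists at every feasible state.

*Definition 3 (Perturbed plan):* A plan of finite cost is *$L$-perturbed* if (3) holds for some $g$ with $\|g\|\le L\|p\|$. It is *stagewise $L$-perturbed* if $g$ can be chosen with $\|g_h\|\le L\|p_h\|$ for every $h$.

A regularizer of gain $L$ produces $L$-perturbed plans. These are stagewise $L$-perturbed if the regularizer is stagewise.

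### A. Case 1: Stagewise regularizers

The terminal cost is arbitrary subject to (2), and the margin is
$$L_*=1/H.$$

*Example 1 (Retuned weights):* Replace $Q,R$ at stage $h$ and time $t$ by matrices satisfying
$$(1-L)Q\preceq Q_h(t)\preceq(1+L)Q,\qquad(1-L)R\preceq R_h(t)\preceq(1+L)R.$$
This is a stagewise regularizer of gain $L$. The weights may be chosen afresh, by any rule, before every solve.

### B. Case 2: Regularizers that couple stages

The terminal cost is again arbitrary subject to (2). Let $\phi\in(\frac{\pi}{4H},\frac{\pi}{4H-2})$ solve
$$(2H+1)\cos((2H-1)\phi)+(2H-1)\cos((2H+1)\phi)=0.\tag{4}$$
The left side decreases and changes sign on this interval, so $\phi$ exists and is unique. The margin is
$$L_*=\sigma_H:=\sqrt{1-\frac1{4H^2}}\,\sin\phi\sim\frac{\pi}{4H}.$$
For example, $\sigma_2=\sqrt{5/32}$. This case includes quadratic penalties on the increments $u_{h+1}-u_h$.

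### C. Case 3: Exact terminal costs

The terminal cost is exact, and the regularizer may couple stages. The margin is
$$L_*=\sqrt H-\sqrt{H-1}.$$

## IV. Methods: Modified Value Functions

The usual argument gives $V_H(x_1)\le V_H(x)-\ell(p_0)+\frac12L^2\|p\|^2$. This yields no uniform margin, because $\|p\|^2/\ell(p_0)$ is unbounded over the class of problems. We instead modify $V_H$ so that the contributions of the later stages cancel.

### A. Consequences of perturbed optimality

We consider two properties of a plan $p$ of finite cost from $x$. The first is a bound on its optimality gap:
$$J(p)-V_H(x)\le\tfrac12L^2\|p\|^2.\tag{5}$$
The second is that, for every plan $q$ from $x$,
$$J(q)\ge J(p)+\frac12\sum_{h=0}^{H-1}\Big[(1-\tau_h)\|q_h-p_h\|^2-\frac{L^2}{\tau_h}\|p_h\|^2\Big].\tag{6}$$

*Lemma 1:* Let Assumption 1 hold.

1. A stagewise $L$-perturbed plan satisfies (6) for all $\tau_h\in(0,1]$.
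2. An $L$-perturbed plan satisfies (5).
3. Inequality (5) implies (6) for every constant choice $\tau_h=\tau\in(0,1]$.

*Proof:* The function $J$ is 1-strongly convex on plans. Hence (3) gives
$$J(q)\ge J(p)+\tfrac12\|q-p\|^2-\langle g,q-p\rangle.$$
Young's inequality at each stage proves 1). The right side is at least $J(p)-\frac12\|g\|^2$, which proves 2). For 3), rearrange
$$V_H(x)\le J((1-\tau)p+\tau q)\le(1-\tau)J(p)+\tau J(q)-\tfrac{\tau(1-\tau)}2\|q-p\|^2$$
and use (5). ∎

### B. Reweighting the stages

We seek a function $\mathcal V$ and a number $\alpha>0$ such that
$$\alpha V_H\le\mathcal V\le V_H,\qquad\mathcal V(x_1)\le\mathcal V(x)-\alpha\,\ell(p_0).\tag{7}$$

*Proposition 1 (Reweighted value function):* Let Assumptions 1 and 2 hold. Let $\tau_h\in(0,1]$ and $0<y_0\le\dots\le y_H$. Put $b_{-1}=1$ and $b_h=(1-\tau_h)(1-y_h/y_{h+1})$ for $0\le h<H$. Suppose that $b_{H-1}=0$ and that, for some $L_*>0$,
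$$b_{h-1}=\frac{L_*^2}{\tau_h}+(1-\tau_h)\Big(\frac{y_{h+1}}{y_h}-1\Big),\qquad0\le h<H.\tag{8}$$
For $L<L_*$, set $\theta=(L/L_*)^2$ and
$$\Psi(q)=J(q)-\frac\theta2\sum_{h=0}^{H-1}b_h\|q_h\|^2,\qquad\mathcal V(x)=\inf_{q\text{ from }x}\Psi(q).$$
Then (7) holds with $\alpha=1-\theta$ for every plan $p$ of finite cost that satisfies (6).

*Proof:* Since $0\le b_h\le1$ and $\frac12\|q\|^2\le J(q)$, we have $\alpha J\le\Psi\le J$. This gives the bounds on $\mathcal V$.

Apply (1) with $a=y_h/y_{h+1}$ and multiply by $\theta(1-\tau_h)$. By (8) and $\theta\le1$,
$$\theta b_h\|q_h\|^2\le(1-\tau_h)\|q_h-p_h\|^2+\Big(\theta b_{h-1}-\frac{L^2}{\tau_h}\Big)\|p_h\|^2.$$
Combining this with (6), and taking the infimum over $q$, gives
$$\mathcal V(x)\ge J(p)-\frac\theta2\sum_{h=0}^{H-1}b_{h-1}\|p_h\|^2.$$

Now delete $p_0$ and append an input satisfying (2) at $x_H$. The result is a plan from $x_1$. Since $b_{H-1}=0$,
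$$\mathcal V(x_1)\le J(p)-\ell(p_0)-\frac\theta2\sum_{h=1}^{H-1}b_{h-1}\|p_h\|^2.$$
Subtracting gives $\mathcal V(x_1)-\mathcal V(x)\le-\ell(p_0)+\frac\theta2\|p_0\|^2\le-\alpha\ell(p_0)$. ∎

### C. Using the Bellman equation

Suppose that the terminal cost is exact, so that $V:=V_{\rm f}$ is the value function at every horizon. For a plan $q$ of any length from a feasible state $x$, let $\Gamma(q)\ge0$ be its cost minus $V(x)$. Define $\Phi_0=0$ and
$$\Phi_i(x)=\inf\big\{\tfrac12\|q\|^2+\Gamma(q):q\text{ is a plan of length }i\text{ from }x\big\}.$$
Choosing $q$ optimal shows that $0\le\Phi_i\le V$.

*Proposition 2 (Corrected value function):* Let Assumptions 1 and 2 hold with an exact terminal cost, and let $L<L_*=\sqrt H-\sqrt{H-1}$. Set $k=H-1$, $c=L^2/(1-L^2)$, and
$$\mathcal V=(1-2ck)V-2c\sum_{i=1}^k\Phi_i,$$
with $\mathcal V=\infty$ at infeasible states. Then (7) holds with $\alpha=1-(L/L_*)^2$ for every plan of finite cost that satisfies (5).

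*Proof:* Let $p'=(p_1,\dots,p_{H-1})$ and $a=\ell(p_0)+V(x_1)-V(x)$. Then $\Gamma(p)=a+\Gamma(p')$.

By strong convexity, every plan $q$ of length $k$ from $x_1$ is within $\sqrt{2\Gamma(q)}$ of the optimal one. Therefore
$$\|p'\|\le\|q\|+\sqrt{2\Gamma(q)}+\sqrt{2\Gamma(p')}.$$
The first two terms sum to at most $2(\frac12\|q\|^2+\Gamma(q))^{1/2}$. Taking the infimum gives
$$\|p'\|\le2\sqrt{\Phi_k(x_1)}+\sqrt{2\Gamma(p')}.$$
For real $r,s$, we have $L^2(r+s)^2-s^2\le cr^2$. Hence (5) implies
$$a\le\tfrac12L^2\|p_0\|^2+\tfrac12L^2\|p'\|^2-\Gamma(p')\le L^2\ell(p_0)+2c\Phi_k(x_1).\tag{9}$$

Prepending $p_0$ to a plan gives $\Phi_{i+1}(x)\le\ell(p_0)+a+\Phi_i(x_1)$. Sum this over $0\le i<k$, and then use (9):
$$\begin{aligned}\mathcal V(x_1)-\mathcal V(x)&\le(1-2ck)(a-\ell(p_0))+2ck(a+\ell(p_0))-2c\Phi_k(x_1)\\&\le-(1-L^2-4ck)\,\ell(p_0).\end{aligned}$$

Let $f(L)=L^2+4kL^2/(1-L^2)$. Since $1-L_*^2=2\sqrt k\,L_*$, we have $f(L_*)=1$. The ratio $f(L)/L^2$ is increasing, so $1-f(L)\ge\alpha$. This proves the decrease. Finally, $V\ge\mathcal V\ge(1-4ck)V\ge\alpha V$. ∎

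## V. Main Results: Guaranteed Margins

Table I summarizes the results. The first four rows apply to constrained stability and to LQ contractivity. The last row concerns LQ contractivity.

| Terminal cost | Regularizer | Best margin over all plants | Theorems |
|---|---|---|---|
| Satisfies (2) | Stagewise | $1/H$ | 1, 2, 4 |
| Satisfies (2) | General | $\sigma_H$ | 1, 2, 4 |
| Exact | General | $\sqrt H-\sqrt{H-1}$ | 1, 2, 4 |
| Exact | Stagewise | $(1+o(1))/(2\sqrt H)$ | 1, 2, 4 |
| DARE, $n\ge2$ states, all horizons | Stagewise | Between $\frac1{7n+4}$ and $\frac1{2n-1}$ | 3, 4 |

*Table I. Guaranteed margins.*

### A. Constrained stability

*Theorem 1 (Stability margins):* Let Assumptions 1 and 2 hold. In Case 1, 2, or 3, let $L<L_*$ and $\alpha=1-(L/L_*)^2$. There is a function $\mathcal V$, determined by the nominal problem and $L$, such that (7) holds for every $L$-perturbed plan (stagewise in Case 1). In Cases 2 and 3, it holds for every plan of finite cost that satisfies (5).

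Consequently, for every regularizer of gain $L$ (stagewise in Case 1) and every feasible $x(0)$, the regularized MPC remains feasible, $x(t)\to0$, and
$$\sum_{t=0}^\infty\ell(x(t),u(t))\le\frac{V_H(x(0))}{1-(L/L_*)^2}.\tag{10}$$

The proof is in Appendix I.

*Remark 1:* If $V_H(x)\to0$ as $x\to0$ through feasible states, (10) gives Lyapunov stability. If $V_H(x)\le\frac\gamma2\|x\|_Q^2$ at all feasible states, (7) gives $\mathcal V(x_1)\le(1-\alpha/\gamma)\mathcal V(x)$, and stability is exponential. The constant $\gamma$ affects the rate but does not enter the margin.

### B. Contractivity

In the next two theorems, the gradient need not vanish at the origin. Time-varying references are therefore allowed.

*Theorem 2 (Contraction margins):* Consider an LQ problem satisfying Assumptions 1 and 2, in Case 1, 2, or 3. Suppose that $\nabla V_{\rm reg}(\cdot,t)$ is $L$-Lipschitz for every $t$, with $L<L_*$. Then the regularized problem has a unique local minimizer. The function in Theorem 1 is $\mathcal V(x)=\frac12\|x\|_P^2$ with $P\succ0$, and the difference $\Delta x$ of any two closed-loop trajectories satisfies
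$$\|\Delta x(t+1)\|_P^2\le\|\Delta x(t)\|_P^2-\big(1-(L/L_*)^2\big)\|\Delta x(t)\|_Q^2.$$
In particular, the closed loop is strongly contracting in $\|\cdot\|_P$.

The proof is in Appendix I. No LMI has to be solved. In Case 1, for example, $P$ is obtained by running the Riccati recursion from $Q_{\rm f}$, with the weights at stage $h$ multiplied by
$$1-L^2H\,\frac{H-1-h}{h+2}.$$

*Theorem 3 (Horizon-free margin):* Consider an LQ problem with $n$ states, $Q,R\succ0$, and $Q_{\rm f}\succeq0$ solving the DARE. Let the regularizer be stagewise, with $L$-Lipschitz gradient for every $t$. If
$$L<\frac1{7n+4},$$
then, at every horizon, the closed loop is strongly contracting in some norm. The norm depends only on the nominal problem and $L$, and need not be quadratic.

The proof is in Appendix II.

### C. Sharpness

*Theorem 4 (Sharpness):* Let $L<1$. In each situation below, there are an LQ problem satisfying Assumptions 1 and 2 and a quadratic regularizer of gain $L$, independent of $t$, whose closed-loop matrix has a real eigenvalue at least one.

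1. $L>1/H$. The regularizer is $\frac\vartheta2\sum_h\|u_h\|_R^2$ with $0<\vartheta\le L$.
2. $L>\sigma_H$.
3. $L>\sqrt H-\sqrt{H-1}$. The plant is scalar and the terminal cost is exact.
4. $N:=H-2\lceil2\sqrt H\rceil\ge1$ and $L>1/(2\sqrt N)$. The terminal cost is exact and the regularizer is stagewise.
5. $n\ge2$ and $L>1/(2n-1)$, with a suitable horizon. The plant has $n$ states, the terminal cost is exact, and the regularizer is stagewise.

The proof is in Appendix III. These closed loops are neither asymptotically stable nor strongly contracting in any norm. No other proof technique can therefore improve the constants in Theorems 1 and 2.

## VI. Case Study: A Controller That Postpones Its Action

A limiting version of the first extremal example can be checked by hand. Let $H=2$, $0<r<1$, $Q=0$, $R=1$, and
$$A=\begin{bmatrix}2&3\\-1&r-3\end{bmatrix},\qquad B=\begin{bmatrix}-1\\1\end{bmatrix}.$$
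Take the terminal set $\{(0,c):c\in\mathbb R\}$ and the terminal cost $\frac92c^2/(1-r^2)$. The input $3c$ moves $(0,c)$ to $(0,rc)$, so (2) holds.

From $x=(1,0)$, the feasible inputs are $(1+s,2+s)$, and the terminal state is $(0,1-(1-r)s)$. If the input weight is raised to $1+\vartheta$, the derivative of the cost at $s=0$ is
$$3(1+\vartheta)-\frac9{1+r}.$$
It vanishes at $\vartheta=3/(1+r)-1$, which tends to $1/2=1/H$ as $r\to1$.

At this weight, the controller plans the inputs $(1,2)$. The first leaves the state unchanged, and the second would reach the terminal set. At the next sample the controller makes the same plan, so the second input is never applied. Appendix III extends this example to every horizon, with $Q\succ0$ and no constraints.

## VII. Conclusion

Convex MPC of linear plants, with positive definite weights and standard terminal ingredients, has a regularization margin that depends only on the horizon. Its order is $1/H$ in general and $1/\sqrt H$ with an exact terminal cost.

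For constrained problems, we have proved convergence to the origin and make no claim of contractivity. Two constants also remain undetermined: the finite-horizon value in the fourth row of Table I, and the coefficient of $1/n$ in the last row.

## References

[1] R. Shima, A. Gokhale, A. Davydov, and F. Bullo, "Regularized model predictive control via contractivity and implicit Lur'e analysis," arXiv:2607.00383, 2026.

[2] R. E. Kalman, "When is a linear control system optimal?" *J. Basic Eng.*, vol. 86, 1964.

[3] M. G. Safonov and M. Athans, "Gain and phase margin for multiloop LQG regulators," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[4] D. Q. Mayne, J. B. Rawlings, C. V. Rao, and P. O. M. Scokaert, "Constrained model predictive control: Stability and optimality," *Automatica*, vol. 36, 2000.

[5] S. J. Kuntz and J. B. Rawlings, "Beyond inherent robustness: Strong stability of MPC despite plant-model mismatch," arXiv:2411.15452, 2024.

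[6] R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić, and M. Granzotto, "Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality," arXiv:2604.08521, 2026.

[7] J. Köhler, M. N. Zeilinger, and L. Grüne, "Stability and performance analysis of NMPC: Detectable stage costs and general terminal costs," arXiv:2110.11021, 2021.

[8] A. Marino, V. Modugno, and M. Cognetti, "Stable transformer-actor-critic model predictive control: A contraction analysis approach," arXiv:2606.20197, 2026.

[9] U. Shaked, "Guaranteed stability margins for the discrete-time linear quadratic optimal regulator," *IEEE Trans. Autom. Control*, vol. 31, 1986.

[10] P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings, "Suboptimal model predictive control (feasibility implies stability)," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[11] P. Giselsson and A. Rantzer, "On feasibility, stability and performance in distributed model predictive control," *IEEE Trans. Autom. Control*, vol. 59, 2014.

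[12] J. A. Primbs, "The analysis of optimization based controllers," *Automatica*, vol. 37, 2001.

[13] W. P. Heath and A. G. Wills, "Zames–Falb multipliers for quadratic programming," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[14] R. Shima, T. Kato, and F. Bullo, "An implicit Lur'e framework for IQC analysis of regularized MPC," arXiv:2612.16138, 2026.

[15] M. Alamir, "Stability proof for nonlinear MPC design using monotonically increasing weighting profiles without terminal constraints," arXiv:1703.02761, 2017.

[16] Z. Opial, "Sur une inégalité," *Ann. Polon. Math.*, vol. 8, 1960.

[17] K. Fan, O. Taussky, and J. Todd, "Discrete analogs of inequalities of Wirtinger," *Monatsh. Math.*, vol. 59, 1955.

[18] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Systems Control Lett.*, vol. 9, 1987.

[19] G.-C. Rota and G. Strang, "A note on the joint spectral radius," *Indag. Math.*, vol. 22, 1960.

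## Appendix I. Proofs of Theorems 1 and 2

### A. Proof of Theorem 1

*Case 1.* Take $y_h=h+1$ and $\tau_h=(h+1)/H$. Then $b_{H-1}=0$, and both sides of (8) equal $(H-h)/(H(h+1))$. Lemma 1 and Proposition 1 give (7).

*Case 2.* Take $\tau_h=\tau=(2H+1)/(4H)$ and
$$y_h=\cos((2H-2h-1)\phi),\qquad-1\le h\le H.\tag{11}$$
Then $0<y_0<\dots<y_{H-1}=y_H$, so $b_{H-1}=0$. Moreover,
$$\sigma_H^2=4\tau(1-\tau)\sin^2\phi,\qquad y_{h+1}+y_{h-1}=(2-4\sin^2\phi)\,y_h.$$
The right side of (8) is therefore $(1-\tau)(1-y_{h-1}/y_h)$. For $h\ge1$, this is $b_{h-1}$ by definition. For $h=0$, it equals one, because (4) gives $y_{-1}/y_0=-(2H+1)/(2H-1)$. Lemma 1 and Proposition 1 again give (7).

*Case 3.* Apply Lemma 1 and Proposition 2.

In every case, (7) shows that $V_H(x_1)<\infty$. Summing (7) over time gives (10). Since $Q\succ0$, it follows that $x(t)\to0$. ∎

### B. Proof of Theorem 2

Since $L<1$, the regularized cost is strongly convex and has a unique local minimizer.

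For an LQ problem, condition (3) is a homogeneous linear equation in $(p,g)$. The difference of two optimal plans thus satisfies (3), with $g$ equal to the difference of the two gradients. By the Lipschitz bound, this difference is an $L$-perturbed plan from $\Delta x$. It is stagewise $L$-perturbed in Case 1. Hence (7) applies to it.

Partial minimization preserves nonnegative quadratic forms, so $\mathcal V$ is quadratic in both propositions. It is positive definite because $\mathcal V\ge\alpha V_H$. Inequality (7) now gives the claim. ∎

## Appendix II. Proof of Theorem 3

### A. A lossless realization

Choose state coordinates in which $Q_{\rm f}=I$. Let $u=-Kx$ be the optimal nominal feedback, and set
$$v=(R+B^\top B)^{1/2}(u+Kx),\qquad z=(Q^{1/2}x,R^{1/2}u).$$
Write the plant as $x^+=\mathsf Ax+\mathsf Bv$, $z=\mathsf Cx+\mathsf Dv$. Completing the square with the DARE gives
$$|x^+|^2+|z|^2=|x|^2+|v|^2.\tag{12}$$
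Thus $\mathsf A^\top\mathsf A+\mathsf C^\top\mathsf C=I$ and $\mathsf A\mathsf A^\top+\mathsf B\mathsf B^\top\preceq I$.

The sequences $c_j=|\mathsf C\mathsf A^j|_F$ and $d_j=|\mathsf A^j\mathsf B|_F$ are nonincreasing. Telescoping traces gives $\sum c_j^2\le n$ and $\sum d_j^2\le n$. The impulse response $G_0=\mathsf D$, $G_j=\mathsf C\mathsf A^{j-1}\mathsf B$ satisfies $|G_j|\le\mu_j$, where
$$\mu_0=1,\qquad\mu_{2j+1}=\mu_{2j+2}=\min\{1,c_jd_j\}.$$
The sequence $\mu$ is nonincreasing, and $M:=\sum_j\mu_j\le2n+1$.

### B. An energy estimate

Consider a trajectory generated by stagewise $L$-perturbed plans. Denote the plan at time $t$ by $z_h(t),v_h(t)$, and put $z_h(t)=0$ for $h\ge H$.

By (12), $J=\frac12|x|^2+\frac12\sum_h|v_h|^2$. With $g$ expressed in the coordinates of $z$, condition (3) reads $v_h=-\sum_{j<H-h}G_j^\top g_{h+j}$.

Fix $T\ge1$, and define
$$Z_h^2=\sum_{t<T}|z_h(t)|^2,\qquad Y_h^2=\sum_{t<T}|v_h(t)|^2,\qquad\bar Z^2=\max_{k\ge1}\frac1k\sum_{h<k}Z_h^2.$$
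The maximum is attained at some $k\le H$. Minkowski's inequality gives $Y_h\le L\sum_j\mu_jZ_{h+j}$.

Since $\mu$ is nonincreasing, $\mu/M$ is a mixture of uniform distributions on sets $\{0,\dots,a-1\}$. For all $a,k\ge1$,
$$\frac1a\sum_{j<a}Z_j^2\le\bar Z^2,\qquad\frac1{ak}\sum_{j<a}\sum_{h<k}Z_{h+j}^2\le\frac{\min(a,k)(a+k-1)}{ak}\bar Z^2\le2\bar Z^2.$$
Jensen's inequality therefore gives, for $k\le H$,
$$Y_0\le LM\bar Z,\qquad\Big(\frac1k\sum_{h<k}Y_h^2\Big)^{1/2}\le\sqrt2\,LM\bar Z.\tag{13}$$

Let $w(t)=v_0(t)$ for $t<T$, and let $w(t)=0$ afterward. Let $\zeta$ be the output produced by $w$ from $x(0)$. By (12), $\sum_t|\zeta(t)|^2\le|x(0)|^2+Y_0^2$.

For $t<T$, this trajectory and the plan made at time $t$ share the state $x(t)$. Applying (12) to their difference gives
$$\sum_{h<k}|z_h(t)-\zeta(t+h)|^2\le\sum_{h<k}|v_h(t)-w(t+h)|^2,\qquad k\le H.$$
Sum over $t<T$, divide by $k$, and use the triangle inequality and (13):
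$$\bar Z\le(|x(0)|+Y_0)+Y_0+\sqrt2\,LM\bar Z\le|x(0)|+(2+\sqrt2)LM\bar Z.$$
We have $(2+\sqrt2)(2n+1)\le7n+4$ and $Z_0\le\bar Z$. Letting $T\to\infty$ yields
$$\sum_{t\ge0}\|x(t)\|_Q^2\le\frac{\|x(0)\|_{Q_{\rm f}}^2}{(1-(7n+4)L)^2}.\tag{14}$$

### C. The contraction norm

Every stagewise perturbation can be written as $g=\Theta p$, where $\Theta$ is block diagonal and has norm at most $L$. By (12), the map from $(v_h)$ to $(z_h)$ at zero initial state is nonexpansive. Since $L<1$, condition (3) has a unique solution for each such $\Theta$ and defines a closed-loop matrix $A_\Theta$. Set
$$\nu(x)^2=\sup_{\Theta_0,\Theta_1,\dots}\ \sum_{t\ge0}\|A_{\Theta_{t-1}}\cdots A_{\Theta_0}x\|_Q^2.$$
This is finite by (14). Hence $\nu$ is a norm, and $\nu(A_\Theta x)^2\le\nu(x)^2-\|x\|_Q^2$.

As in the proof of Theorem 2, the difference of two closed-loop trajectories evolves by matrices $A_\Theta$. Equivalence of norms gives a contraction factor below one. ∎

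## Appendix III. Proof of Theorem 4

Write $U=(u_0,\dots,u_{H-1})$.

### A. Items 1 and 2

Take $y_h=h+1$ for item 1, and the sequence (11) for item 2. Let
$$y=(y_0,\dots,y_{H-1}),\qquad y^+=(y_1,\dots,y_H),\qquad d=y^+-y.$$
Let $\Theta=I$ for item 1. For item 2, let $\Theta$ be a reflection taking $y/|y|$ to $d/|d|$. In both cases,
$$\frac{y_0^2+|d|^2}{2\,d^\top\Theta y}=L_*.\tag{15}$$
For item 1, the quotient is $(H+1)/(H(H+1))$. For item 2, put $\psi=2H\phi$. Equation (4) says that $\cot\psi=-\tan\phi/(2H)$. Standard trigonometric sums give
$$\begin{aligned}y_0^2&=\cos^2(\psi-\phi)=\frac{(2H-1)^2}{4H^2}\sin^2\psi\,\sin^2\phi,\\|y|^2&=\frac H2+\frac{\sin2\psi}{4\sin2\phi}=\frac{4H^2-1}{8H}\sin^2\psi,\\|d|^2&=2\sin^2\phi\,\Big(H-\frac{\sin\psi\cos(\psi-2\phi)}{\sin2\phi}\Big)=2Hy_0^2.\end{aligned}$$
Since $d^\top\Theta y=|d||y|$, these identities prove (15).

*The plant.* Let $n=H$, $m=1$, $0<r<1$, and $1<\rho<y_1/y_0$. Define a matrix $A_0$ and a row vector $\kappa$ by
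$$A_0e_h=e_{h+1}\ \ (1\le h<H),\qquad A_0e_H=re_H,\qquad\kappa e_h=y_h.$$
Set
$$B=\frac{e_2-\rho e_1}{y_1-\rho y_0},\qquad A=A_0-B\kappa.$$
The vector $e_1$ is cyclic for $A_0$, and $B$ is a nonzero multiple of $(A_0-\rho I)e_1$. Since $A_0-\rho I$ is invertible, $(A_0,B)$ and $(A,B)$ are controllable.

From $x=e_1/\rho$, the inputs $y$ produce the states $e_1,\dots,e_H$. From the same state, the inputs $y^+/\rho$ end at $(r/\rho)e_H$.

*A limiting problem.* Consider minimizing
$$\tfrac12U^\top(I+\vartheta\Theta)U+\frac{y_H^2c^2}{2(1-r^2)}\quad\text{subject to }x_H=ce_H.\tag{16}$$
By controllability, the feasible inputs from $e_1/\rho$ form the line through $y$ and $y^+/\rho$. For $|\vartheta|<1$, the minimizer is $y$ exactly when
$$(y^+/\rho-y)^\top(I+\vartheta\Theta)y=\frac{y_H^2(1-r/\rho)}{1-r^2}.$$
Solve this equation for $\vartheta$, and let first $\rho\to1$ and then $r\to1$. Since $\frac12y_H^2-d^\top y=\frac12(y_0^2+|d|^2)$, identity (15) gives $\vartheta\to L_*$.

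We can therefore fix $r$ and $\rho$ with $0<\vartheta<L$. The linear closed loop defined by (16) maps $e_1/\rho$ to $e_1$, so it has eigenvalue $\rho>1$.

*Removing the constraint.* Let $R=1$ and $Q=\delta I$. Let $\Pi$ project onto the first $H-1$ coordinates, and define
$$\|x\|_{Q_{\rm f}}^2=\sum_{j\ge0}\Big(\delta|A_0^jx|^2+(\kappa A_0^jx)^2+\delta^{-1}|\Pi A_0^jx|^2\Big).$$
The input $u=\kappa x$ verifies (2). Add the regularizer $\frac\vartheta2U^\top\Theta U$.

The terms with weight $\delta^{-1}$ vanish exactly on the span of $e_H$. They form a quadratic penalty for the constraint in (16), which is feasible from every state. As $\delta\to0$, the minimizers remain bounded, and every limit point is feasible and optimal for (16). The closed-loop matrices thus converge to that of (16).

For small $\delta$, the spectral radius consequently exceeds one. To obtain a *real* eigenvalue, we vary $\vartheta$ slightly. Let $A_{\delta,\vartheta}=A+BK_{\delta,\vartheta}$ be the closed-loop matrix, with $\delta=0$ denoting (16). Since $A(e_1/\rho)+By_0=e_1$, it suffices to solve
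$$K_{\delta,\vartheta}\,e_1/\rho=y_0.\tag{17}$$
For $\delta=0$, the minimizer is $y+s(y^+/\rho-y)$ for some $s$. The coefficient $(y^+/\rho-y)^\top\Theta y$ is positive when $\rho$ is close to one, so $s$ changes sign as $\vartheta$ crosses the chosen value. The first entry of $y^+/\rho-y$ is nonzero. Hence the difference of the two sides of (17) changes sign as well. This sign change persists for small $\delta>0$, and the intermediate value theorem gives a solution $\vartheta\in(0,L)$. ∎

### B. Item 3

Take the scalar plant
$$s^+=(1+\delta)s+\delta u,\qquad Q=\delta,\quad R=1.\tag{18}$$
Write its positive DARE solution as $\gamma/\delta$. Then $\gamma(\gamma-2-\delta)=\delta(1+\delta\gamma)$, so $\gamma\to2$ as $\delta\to0$.

Let $\Theta$ be a reflection taking the first basis vector to $\mathbf 1/\sqrt H$, and add $\frac L2U^\top\Theta U$. The optimality condition is
$$(I+L\Theta)U+\gamma s_H\big((1+\delta)^{H-1},\dots,1\big)=0.$$
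As $\delta\to0$, its solution tends to $-2s(I-L\Theta)\mathbf 1/(1-L^2)$. The closed-loop coefficient is therefore
$$1+\delta\Big(\frac{2L\sqrt H-1-L^2}{1-L^2}+o(1)\Big).$$
For $\sqrt H-\sqrt{H-1}<L<1$, this exceeds one when $\delta$ is small. ∎

### C. Item 4

The last two items use the following observation. Suppose that $x\ne0$ has a stagewise $L$-perturbed plan with $x_1=x$. Choose multiples $\Theta_h$ of reflections, of norm at most $L$, with $\Theta_hp_h=g_h$. The regularizer $\frac12\sum_h\langle q_h,\Theta_hq_h\rangle$ then makes $p$ the unique minimizer, since $L<1$. Its closed loop has eigenvalue one.

*The weights.* Let $k=\lceil2\sqrt H\rceil$, so that $N=H-2k$. Form a matrix $W_0$, indexed by $0,\dots,H-1$, by adding these positive semidefinite $k\times k$ blocks:

- $k^{-2}\mathbf 1\mathbf 1^\top$ on the indices $1,\dots,k$;
- $N^{-1}(k^{-1}I-k^{-2}\mathbf 1\mathbf 1^\top)$ on the indices $k+i,\dots,2k+i-1$, for each $i=1,\dots,N$.

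Put $W=(1-\delta)W_0+\delta I/H\succ0$. Its trace is one, and each of its other diagonals sums to zero.

Augment (18) with a delay line $\xi=(u(t-1),\dots,u(t-H+1))$. With $\omega=(u,\xi)$, use the stage cost $\frac12(\delta s^2+\omega^\top W\omega)$. There is no state-input cross term, because row zero of $W_0$ vanishes.

The diagonal sums give $\sum_t\omega(t)^\top W\omega(t)=\sum_tu(t)^2$ for every finitely supported two-sided input. Let $S(\xi)$ be the sum of $\omega^\top W\omega$ over present and future times when all present and future inputs vanish. Comparing the continuations $(u,0,\dots)$ and $(0,0,\dots)$ gives
$$\omega^\top W\omega+S(\xi^+)=u^2+S(\xi).$$
Thus $V_{\rm f}=\frac12(\gamma s^2/\delta+S(\xi))$ is exact. Moreover, $J$ equals the cost for (18) plus $\frac12S(\xi)$.

*The plan.* Start at $s=-1$, $\xi=\mathbf 1$. Apply $u_0=1$, which leaves the state fixed, and then follow the nominal optimal feedback. As $\delta\to0$, $u_h\to2$ for $h\ge1$. The derivative of $J$ is $1-\gamma$ with respect to $u_0$, and zero with respect to every later input.

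Let $g_h$ be the state-input pair with $s=0$ and $\omega=(\gamma-1)e_h$. For any plan $q$, the diagonal sums give
$$\langle g,q\rangle=(\gamma-1)\sum_{h,j}W_{hj}u_{h-j}=(\gamma-1)u_0.$$
Hence (3) holds.

As $\delta\to0$, we have $\|g_h\|^2\to(W_0)_{hh}$. This is at most $k^{-2}$ for $h\le k$, and at most $1/N$ for $h>k$. The first block of $W_0$ shows that the limit of $\|p_h\|^2$ is at least one for all $h$, and at least four for $h>k$.

Since $k^2\ge4N$, every limiting ratio $\|g_h\|/\|p_h\|$ is at most $1/(2\sqrt N)<L$. For small $\delta$, the plan is stagewise $L$-perturbed, and the observation applies. ∎

### D. Item 5

*The filter.* Following [18], consider
$$F(\lambda)=\prod_{i=1}^{n-1}\frac{\lambda-r_i}{1-r_i\lambda}=\sum_{j\ge0}F_j\lambda^j,\qquad0<r_i<1.$$
The supremum of $\sum_j|F_j|$ is at least $2n-1$. To see this, append a factor and let its parameter tend to one. Each new coefficient tends to $-F_j$, while the new coefficients still sum to one. For every $k$, their absolute sum therefore has lower limit at least
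$$\sum_{j<k}|F_j|+\Big|1+\sum_{j<k}F_j\Big|.$$
This tends to $\sum_j|F_j|+2$ as $k\to\infty$, and induction proves the claim.

Choose $F$ and $H$ such that $\beta:=\sum_{j<H}|F_j|>1/L$.

*The plant.* Realize each factor by the orthogonal matrix
$$\begin{bmatrix}r_i&\sqrt{1-r_i^2}\\\sqrt{1-r_i^2}&-r_i\end{bmatrix}.$$
The cascade has state $\xi\in\mathbb R^{n-1}$, input $v$, and output $u^1$, and satisfies $|\xi^+|^2+(u^1)^2=|\xi|^2+v^2$. Since $F_0\ne0$, we may regard $u^1$ as the control and $v$ as a linear function of $(\xi,u^1)$. Add a second control $u^2$ and a state
$$s^+=(1+\delta)s+\delta(v+u^2).$$

For $R=I$ and $Q=0$, the function
$$V_{\rm f}=\tfrac12\big(|\xi|^2+(1+\delta/2)s^2/\delta\big)$$
solves the Bellman equation. Its feedback gives the eigenvalues $r_i$ and $1/(1+\delta)$, so it is the stabilizing DARE solution. By the implicit function theorem, this solution varies continuously when $Q=0$ is replaced by $Q=\varepsilon I$.

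*The plan.* Start at $\xi=0$, $s=-1$. Let the only nonzero component of $g_h$ be its $u^1$ component, equal to $a_h=\operatorname{sign}(F_h)/\beta$. Choose
$$u_h^2=1,\qquad v_h=1-\sum_{j<H-h}F_ja_{h+j}.$$
Then $v_0=0$, so the first step leaves the state fixed.

For $Q=0$, the derivatives of $J+\langle g,\cdot\rangle$ with respect to $v_h$ and $u_h^2$ tend, as $\delta\to0$, to
$$v_h-1+\sum_{j<H-h}F_ja_{h+j}=0,\qquad u_h^2-1=0.$$
The change of variables between $(v_h)$ and $(u_h^1)$ is invertible and independent of $\delta$. Choosing first $\delta$ and then $\varepsilon>0$ small thus makes the gradient with respect to the controls arbitrarily small.

Subtract this residual gradient from the input components of $g$. Then (3) holds exactly. Since $\|p_h\|\ge|u_h^2|=1$ and $1/\beta<L$, the plan is stagewise $L$-perturbed. The observation in part C completes the proof. ∎
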